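\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}

\title{A simple proof of the Burgers error estimate for two neural operators\\
(with an extension to sampled data)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural operators approximate solution maps of differential equations, and their size can be estimated by emulating a numerical method of known accuracy. Lu et al.\ compared DeepONet and the Fourier neural operator in this way for the periodic Burgers' equation. Their main theorem states that the Cole--Hopf formula, discretized by Fourier interpolation with spacing $h$, has $L^2$ error $\mathcal{O}(h)$ at each positive time. Their proof rests on the Sobolev error estimates for Fourier interpolation. We give a self-contained proof that replaces these estimates by the triangle inequality and the tail of the series $\sum k^{-2}$. One inequality controls both the numerator and the denominator of the formula. The resulting bound is $\mathcal{O}(h/\sqrt{t})$ in the maximum norm, with explicit constants and a restriction on $h$ that does not depend on time. We also show that the first-order rate persists when only point samples of the initial condition are used.
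\end{abstract}

\section{Introduction}

Operator learning seeks a single network that maps the data of a differential equation to its solution. Two widely used architectures are DeepONet \cite{deeponet}, which grew out of an approximation theorem of Chen and Chen \cite{chenchen}, and the Fourier neural operator (FNO) \cite{fno}. Universal approximation does not tell us how large such a network has to be. For a particular equation, one can obtain a bound by discretizing the solution operator and then emulating the discretization with a network \cite{deng,lmk,klm}.

The viscous Burgers' equation is a natural test for this approach, since Hopf \cite{hopf} and Cole \cite{cole} expressed its solution as a quotient of two heat integrals. Deng et al.\ \cite[Theorem 4.1]{deng} inserted a piecewise linear interpolant in the numerator and a piecewise constant one in the denominator, and obtained a pointwise first-order estimate for piecewise linear data. The Cole--Hopf transformation has also been used to bound generalization errors \cite{cwy}. To compare DeepONet with FNO, Lu et al.\ \cite{lu} used Fourier interpolation instead, which does not preserve positivity. Their Theorem 4.3 is a first-order $L^2$ estimate for this method. Its proof moves a derivative from the heat kernel to the interpolation error and then quotes an $H^1$ estimate for that error. We know of no other earlier proof.

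Here we observe that the interpolation error never has to be differentiated. If the derivative stays on the kernel, the solution is a weighted mean, and it suffices to know the weight to accuracy $\mathcal{O}(h)$ in the maximum norm. Adding the absolute values of the unresolved Fourier coefficients already gives this accuracy. The contributions are:
\begin{itemize}
\item We prove the theorem of \cite{lu} without Sobolev interpolation estimates or any other $L^2$ theory.
\item The same argument gives a pointwise bound and shows that the discrete denominator is positive at all times.
\item In a separate extension, we account for the error of sampling the initial condition, which the proof in \cite{lu} does not consider.
\end{itemize}
The ingredients of the main proof are known, and our point is that they suffice. The weighted mean is Hopf's form of the solution \cite{hopf}. The bound of an interpolation error by a tail of Fourier coefficients is classical; see Wright et al.\ \cite[Theorems 4.1 and 4.2]{wright}. We reprove the case we need. From \cite{lu} we keep the bound on the second derivative of the transformed datum and the algebra for subtracting two quotients.

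Section~\ref{sec:setup} defines the exact and discrete operators. Section~\ref{sec:theory} states the estimates and compares the two proofs, and Section~\ref{sec:summary} is a summary. The whole proof of the main theorem is in Section~\ref{sec:proof} of the Appendix. Sections~\ref{sec:proof2} and~\ref{sec:jump} contain the extension and an example, neither of which is used in that proof.

\section{Operator approximation}
\label{sec:setup}

We first recall the solution operator and then describe its discretization.

\subsection{Problem setup}

Fix $\kappa,M_0,M_1>0$. We study the $2\pi$-periodic problem
\[
u_t+uu_x=\kappa u_{xx}\quad\text{in }\R\times(0,\infty),\qquad u(\cdot,0)=u_0,
\]
with data in the class
\[
\cS=\Big\{u_0\in W^{1,\infty}(-\pi,\pi):\ \|u_0\|_{L^\infty}\le M_0,\ \ \|u_0'\|_{L^\infty}\le M_1,\ \ \int_{-\pi}^{\pi}u_0=0\Big\}.
\]
Each $u_0$ is extended periodically from $[-\pi,\pi)$, so the growth condition in the class $\cS'$ of \cite{lu} holds automatically. We allow the extension to jump at $\pm\pi$. Because $u_0$ has mean zero, the transformed datum
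\[
v_0(x)=\exp\Big(-\frac1{2\kappa}\int_{-\pi}^x u_0(s)\,ds\Big)
\]
is continuous and periodic.

For fixed $x\in\R$ and $t>0$, we regard
\[
\cK=\frac{1}{\sqrt{4\pi\kappa t}}\exp\Big(-\frac{(x-y)^2}{4\kappa t}\Big)
\qquad\text{and}\qquad \xi=\frac{x-y}{t}
\]
as functions of $y$. For a positive, continuous and periodic function $w$, set
\begin{equation}\label{eq:hopf}
\cH[w](x,t)=-2\kappa\,\frac{\int_\R \partial_x\cK\,w\,dy}{\int_\R\cK\,w\,dy}
=\frac{\int_\R \xi\,\cK\,w\,dy}{\int_\R\cK\,w\,dy}.
\end{equation}
This is the mean of $\xi$ with weight $\cK w$. As in \cite{lu}, the solution operator is given by the Cole--Hopf formula
\[
\cG(u_0)=\cH[v_0].
\]

\subsection{Fourier interpolation}

Let $h=2\pi/m$ and $x_j=-\pi+jh$. We write
\[
e_k(x)=e^{ik(x+\pi)},\qquad \widehat f(k)=\frac1{2\pi}\int_{-\pi}^{\pi}f\,e_{-k}\,dx.
\]
The interpolation space is spanned by the $e_k$ with $|k|<m/2$, together with $\operatorname{Re}e_{m/2}$ if $m$ is even. The Fourier interpolant $\cI_mf=\sum_{j=0}^{m-1}f(x_j)L_j$ is the element of this space that agrees with $f$ at the nodes. The Lagrange functions $L_j$ are real. Since $e_k(x_j)=e^{2\pi ikj/m}$ depends only on $k$ modulo $m$, every $\cI_me_k$ is one of the $m$ spanning functions. Hence
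\begin{equation}\label{eq:alias}
\cI_me_k=e_k\quad\text{if }|k|<m/2,\qquad\qquad |\cI_me_k|\le1\quad\text{for all }k.
\end{equation}

The discrete operator estimated in \cite{lu} is\footnote{In \cite{lu}, the periodized integrals for $c_j^1$ and $c_j^2$ are printed with limits $0$ and $x$. They must run over a full period for the two forms of the operator to agree.}
\begin{equation}\label{eq:Gm}
\cG_m(u_0)=\cH[\cI_mv_0]=\frac{\sum_jv_0(x_j)\,c_j^1}{\sum_jv_0(x_j)\,c_j^2},
\qquad c_j^1=\int_\R\xi\,\cK L_j\,dy,\quad c_j^2=\int_\R\cK L_j\,dy.
\end{equation}
That paper writes it as $\cG_m(\mathbf u_{0,m})$, where $\mathbf u_{0,m}=(u_0(x_j))_{j=0}^{m-1}$. In doing so it identifies $u_0$ with $\cI_mu_0$, and hence $v_0(x_j)$ with
\begin{equation}\label{eq:V}
V_j=\exp\Big(-\frac1{2\kappa}\int_{-\pi}^{x_j}\cI_mu_0\,ds\Big),\qquad 0\le j\le m-1.
\end{equation}
This is exact when $u_0=\cI_mu_0$. For other data, using $V_j$ in \eqref{eq:Gm} gives a slightly different operator,
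\[
\cG_m^{\rm s}(\mathbf u_{0,m})=\cH\Big[\sum_jV_jL_j\Big].
\]
The proof in \cite{lu} concerns \eqref{eq:Gm}. We treat both operators.

\section{Theoretical results}
\label{sec:theory}

\subsection{Error estimate for the 1D Burgers' equation}

Define
\[
A=e^{\pi M_0/\kappa},\qquad
B=A\Big(\frac{M_0^2}{4\kappa^2}+\frac{M_1}{2\kappa}\Big),\qquad
h_0=\frac1{12AB}.
\]
The last assertion of the following theorem is Theorem 4.3 of \cite{lu}.

\begin{thm}\label{thm:main}
Let $h\le h_0$. For every $u_0\in\cS$ we have $\cI_mv_0\ge1/(2A)$, and
\[
\big|\cG(u_0)(x,t)-\cG_m(u_0)(x,t)\big|\le 28A^3B\sqrt{\kappa/t}\;h
\qquad\text{for all }x\in\R,\ t>0.
\]
In particular, for every $t>0$,
\[
\sup_{u_0\in\cS}\big\|\cG(u_0)(\cdot,t)-\cG_m(u_0)(\cdot,t)\big\|_{L^2(-\pi,\pi)}\le Ch,
\qquad C=28A^3B\sqrt{2\pi\kappa/t}.
\]
\end{thm}
\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

\subsection{Extension to sampled data}

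The rate does not change when the nodal values are computed from \eqref{eq:V}.

\begin{thm}\label{thm:sampled}
There is $h_1=h_1(M_0,M_1,\kappa)>0$ such that, for $h\le h_1$ and $u_0\in\cS$, we have $\sum_jV_jL_j\ge1/(4A)$ and
\[
\big|\cG(u_0)(x,t)-\cG_m^{\rm s}(\mathbf u_{0,m})(x,t)\big|\le C(t,M_0,M_1,\kappa)\,h
\qquad\text{for all }x\in\R,\ t>0.
\]
The same rate therefore holds in $L^2(-\pi,\pi)$, uniformly over $\cS$.
\end{thm}
\begin{proof}
See Section~\ref{sec:proof2}.
\end{proof}

\subsection{Comparison between the two proofs}

Table~\ref{tab:compare} lists what each argument uses. The usual proof of the $H^1$ estimate quoted in \cite{lu} separates truncation from aliasing, applies Parseval's identity to each, and uses a weighted Cauchy--Schwarz inequality in each residue class modulo $m$. A further bound in the maximum norm, left implicit in \cite{lu}, is then needed for the denominator. Our proof uses only a bound of this last kind and gets it directly from \eqref{eq:alias}. Summing absolute values costs one power of $h$, but differentiating the error in \cite{lu} costs the same power.

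\begin{table}[htbp]
\centering\small
\begin{tabular}{l|ll}
\toprule
 & Lu et al.\ \cite{lu} & Section~\ref{sec:proof}\\
\midrule
Interpolation error & $L^2$ and $H^1$, quoted & $L^\infty$, by the triangle inequality\\
Derivative of the kernel & Moved to the error & Left in place\\
Heat kernel & $L^2$ convolution bounds & Values of $\int\cK$ and $\int|\xi|\cK$\\
Positive denominator & Left implicit & From the same $L^\infty$ bound\\
Data with a jump at $\pm\pi$ & Not covered by the proof & Covered\\
Norm of the conclusion & $L^2$ & $L^\infty$, hence $L^2$\\
\bottomrule
\end{tabular}
\caption{\textbf{Ingredients and scope of the two proofs.}}
\label{tab:compare}
\end{table}

As in the theorem of \cite{lu}, our constant depends on $t$. On the full class $\cS$ no such constant can stay bounded as $t\to0$; see Section~\ref{sec:jump}. For data without a jump, the $H^1$ argument can be made to give an $L^2$ constant that stays bounded. That refinement is claimed neither in \cite{lu} nor here.

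\section{Summary}
\label{sec:summary}

The first-order estimate for the Fourier discretization of the Cole--Hopf formula follows from two facts. Fourier coefficients of size $k^{-2}$ give a uniform interpolation error of size $h$, and a weighted mean is stable under small uniform changes of a weight that is bounded below. The network emulation that follows the theorem in \cite{lu} is a separate step, which we have not revisited. It evaluates the discrete quotient at individual points and needs a denominator bounded away from zero. Theorems~\ref{thm:main} and~\ref{thm:sampled} provide both the pointwise estimate and this lower bound.

\appendix
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\begin{proof}
We have $A^{-1}\le v_0\le A$ and, almost everywhere on $(-\pi,\pi)$,
\[
|v_0''|=\Big|\frac{u_0^2}{4\kappa^2}-\frac{u_0'}{2\kappa}\Big|\,v_0\le B.
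\]
Since $1-e_{-k}$ vanishes at $\pm\pi$ and $v_0e_{-k}$ is periodic, two integrations by parts give
\begin{equation}\label{eq:coeff}
\frac1{2\pi}\int_{-\pi}^{\pi}v_0''\,(1-e_{-k})\,dx=k^2\,\widehat{v_0}(k).
\end{equation}
Thus $|\widehat{v_0}(k)|\le2B/k^2$ for $k\ne0$. The Fourier series of $v_0$ therefore converges absolutely to $v_0$ and can be interpolated term by term. Put $w=\cI_mv_0$. By \eqref{eq:alias} and $\sum_{k\ge n}k^{-2}\le2/n$,
\begin{equation}\label{eq:sup}
|w-v_0|=\Big|\sum_{|k|\ge m/2}\widehat{v_0}(k)\,(\cI_me_k-e_k)\Big|
\le\sum_{|k|\ge m/2}\frac{4B}{k^2}\le\frac{32B}{m}\le6Bh.
\end{equation}
In particular, $w\ge1/(2A)$ when $h\le h_0$.

Now fix $(x,t)$ and let $u$ be the number $\cH[v_0](x,t)$. The Gaussian satisfies
\[
\int_\R\cK\,dy=1,\qquad \mu:=\int_\R|\xi|\,\cK\,dy=2\sqrt{\frac{\kappa}{\pi t}}.
\]
By \eqref{eq:hopf}, we have $|u|\le A^2\mu$ and $\int_\R(\xi-u)\,\cK v_0\,dy=0$. Hence
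\begin{equation}\label{eq:diff}
\cH[w](x,t)-u=\frac{\int_\R(\xi-u)\,\cK\,(w-v_0)\,dy}{\int_\R\cK\,w\,dy}.
\end{equation}
By \eqref{eq:sup}, the numerator has modulus at most $2A^2\mu\cdot6Bh$, and the denominator is at least $1/(2A)$. The error is therefore at most $24A^3B\mu h\le28A^3B\sqrt{\kappa/t}\,h$. Squaring and integrating over $x\in(-\pi,\pi)$ gives the $L^2$ bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:sampled}}
\label{sec:proof2}

\begin{proof}
By discrete Fourier inversion, every $p$ in the interpolation space satisfies
\begin{equation}\label{eq:dft}
p=\sum_{|k|\le m/2}\widehat p(k)e_k,\qquad
\widehat p(k)=\frac{\gamma_k}{m}\sum_{l=0}^{m-1}p(x_l)e^{-iklh},
\end{equation}
where $\gamma_k=1$ for $|k|<m/2$ and $\gamma_k=1/2$ for $|k|=m/2$. The discrete Parseval identity then gives
\begin{equation}\label{eq:parseval}
\sum_k|\widehat p(k)|^2\le\max_l|p(x_l)|^2.
\end{equation}

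We first compare $V_j$ with $v_0(x_j)$. Let $p=\cI_mu_0$. The absolute differences of its consecutive nodal values, taken cyclically, sum to at most $4\pi M_1$. Multiply the formula for $\widehat p(k)$ by $1-e^{-ikh}$ and sum by parts. Since $|1-e^{-ikh}|\ge4|k|/m$ for $|k|\le m/2$, we obtain
\begin{equation}\label{eq:pk}
|\widehat p(k)|\le\pi M_1/|k|,\qquad 0<|k|\le m/2.
\end{equation}

Fix $0\le j\le m-1$. Let $J(f)=\int_{-\pi}^{x_j}f$, and let $T(f)=\frac h2\sum_{l=0}^{j-1}\big(f(x_l)+f(x_{l+1})\big)$ be the trapezoidal sum, which is exact for constants. For $0<|k|\le m/2$, put $\theta=kh/2$. On a cell with midpoint $z$, the integral of $e_k$ is $he_k(z)\sin\theta/\theta$ and its trapezoidal value is $he_k(z)\cos\theta$. Thus $T(e_k)=\theta\cot\theta\,J(e_k)$. Since $|\theta|\le\pi/2$,
\[
0\le1-\theta\cot\theta\le1-\cos\theta\le\theta^2/2.
\]
Together with $|J(e_k)|\le2/|k|$, this gives $|J(e_k)-T(e_k)|\le|k|h^2/4$. Summing over at most $m$ nonzero modes and using \eqref{eq:pk}, we find
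\[
|J(p)-T(p)|\le m\pi M_1h^2/4=\pi^2M_1h/2.
\]
Moreover, $T(p)=T(u_0)$, and the Lipschitz bound on $u_0$ gives $|T(u_0)-J(u_0)|\le jM_1h^2/2\le\pi M_1h$. Hence $|J(p)-J(u_0)|\le9M_1h$. As $h\le2\pi$, it follows that
\[
|V_j-v_0(x_j)|\le A\big(e^{9M_1h/(2\kappa)}-1\big)\le C_1h,\qquad C_1=C_1(M_0,M_1,\kappa).
\]

Now write $w=\sum_jV_jL_j=\cI_mv_0+d$. By \eqref{eq:parseval}, $\sum_k|\widehat d(k)|^2\le C_1^2h^2$, so $|d|\le C_1h\sqrt{m+1}\le C_1\sqrt{4\pi h}$. Choose $0<h_1\le h_0$ with $C_1\sqrt{4\pi h_1}\le1/(4A)$. For $h\le h_1$ we then have $w\ge1/(4A)$, and the identity \eqref{eq:diff} holds for this $w$.

In its numerator, $\cI_mv_0-v_0$ contributes at most $12A^2B\mu h$, as before. For the contribution of $d$, we use $\int_\R\cK e_k\,dy=e^{-\kappa k^2t}e_k(x)$, the $x$-derivative of this formula, and $|\widehat d(k)|\le C_1h$:
\[
\Big|\int_\R(\xi-u)\,\cK\,d(y)\,dy\Big|
\le C_1h\sum_{k\in\mathbb Z}\big(2\kappa|k|+A^2\mu\big)e^{-\kappa k^2t}.
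\]
The series converges for $t>0$ and does not depend on $m$, $x$ or $u_0$. The denominator in \eqref{eq:diff} is at least $1/(4A)$, which finishes the proof.
\end{proof}

\section{An initial condition with a jump}
\label{sec:jump}

Let $u_0(x)=cx$ on $[-\pi,\pi)$ with $0<c\le\min(M_0/\pi,M_1)$, so that $u_0\in\cS$. Then $\int_{-\pi}^{\pi}v_0''=-\pi c/\kappa$. By \eqref{eq:coeff} and the Riemann--Lebesgue lemma, $k^2\widehat{v_0}(k)\to-c/(2\kappa)$ as $|k|\to\infty$. Put $r=\cI_mv_0-v_0$. There is $c_1>0$ such that, for all large $m$,
\[
\|r'\|_{L^2(-\pi,\pi)}^2\ge2\pi\sum_{|k|>m/2}k^2|\widehat{v_0}(k)|^2\ge c_1^2h.
\]
The bound $\|r\|_{H^1}\le Ch$ used in \cite{lu} thus fails for this datum, although Theorem~\ref{thm:main} applies to it.

Fix such an $m$ with $h\le h_0$ and let $t\to0$. At every point of $(-\pi,\pi)$,
\[
\cG(u_0)-\cG_m(u_0)\longrightarrow u_0+\frac{2\kappa(\cI_mv_0)'}{\cI_mv_0}=\frac{2\kappa r'+u_0r}{\cI_mv_0},
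\]
where we used $2\kappa v_0'+u_0v_0=0$. By \eqref{eq:sup}, $|r|\le6Bh$ and $0<\cI_mv_0\le2A$. Fatou's lemma now gives
\[
\liminf_{t\to0}\big\|\cG(u_0)(\cdot,t)-\cG_m(u_0)(\cdot,t)\big\|_{L^2(-\pi,\pi)}
\ge\frac{2\kappa c_1\sqrt h-6\sqrt{2\pi}\,M_0Bh}{2A}.
\]
The right-hand side is not $\mathcal{O}(h)$. The constant in a first-order estimate on $\cS$ therefore cannot stay bounded as $t\to0$.

\end{document}
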